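# The Mixed Vertex Packing Problem on Graphs without Long Induced Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the mixed vertex packing problem on all hereditary classes of conflict graphs that exclude a fixed induced path. Each such class is of one of two kinds. In the first, the convex hull has a linear formulation of quasi-polynomial size for all weights, and the problem is solvable in quasi-polynomial time. In the second, the problem is NP-hard, and some instances on $n$ vertices require linear and semidefinite formulations of size $2^{n^{\Omega(1)}}$. The two kinds are distinguished by certain odd subdivisions of complete graphs. The gap in formulation size disappears if the path is replaced by any graph that is not a disjoint union of paths. We also settle a conjecture of Atamtürk, Nemhauser and Savelsbergh: the problem is polynomially solvable on chordal graphs, but it is NP-hard on comparability graphs, and hence on perfect graphs.

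KEY WORDS: conflict graphs, vertex packing, extended formulations, perfect graphs, mixed integer programming.

## 1 Introduction

We study which conflict graphs make the *mixed vertex packing problem* (MVPP) tractable. The problem, introduced by Atamtürk, Nemhauser and Savelsbergh [2], is to maximize $cx+dy$ over

$$
\begin{aligned}
\mathrm{MVP}=\{\,x\in\{0,1\}^N,\ y\in\mathbb R^M:\quad x_i+x_j&\le 1, && ij\in E,\\
a_{ik}x_i+y_k&\le u_k, && ik\in F,\\
0\le y_k&\le u_k, && k\in M\,\},
\end{aligned}
$$

where the *weights* satisfy $u_k>0$ and $0<a_{ik}\le u_k$. The *mixed conflict graph* $G=(N\cup M,E\cup F)$ has *binary* vertices $N$, *continuous* vertices $M$, *binary* edges $E$ and *mixed* edges $F$. No two continuous vertices are adjacent. The set MVP records implications that probing finds in a mixed 0-1 program, so its convex hull is a source of cutting planes.

In [2] it is shown that star inequalities and bounds describe conv(MVP) when $E=\emptyset$, and that MVPP is polynomially solvable on bipartite graphs. Related structures were later studied through mixing inequalities [13], network formulations [6] and submodularity [15, 20]. Section 5 of the 1998 version of [2] conjectures that MVPP is also polynomially solvable on chordal graphs, on comparability graphs, and possibly on all perfect graphs. We are not aware of an earlier resolution. We prove the first statement and show that the other two fail unless P = NP.

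Perfection is therefore not the property that governs MVPP. We identify the property that does, for graphs without long induced paths. Call a subgraph $D$ of $G$ *semi-induced* if it contains every binary edge of $G$ whose ends lie in $D$. Mixed edges may be left out. An *odd $K_h$* is a semi-induced subdivision of $K_h$ whose $h$ branch vertices are continuous and whose $\binom h2$ paths all have odd length.

**Example.** Let $J_r$ consist of $r$ disjoint binary edges and $r$ continuous vertices, each adjacent to all $2r$ binary vertices. This graph has no induced path on four vertices. Routing each pair of continuous vertices through its own binary edge shows that $J_{h^2}$ contains an odd $K_h$. If the binary edges are removed, what remains is a complete bipartite graph, which has no odd $K_2$. □

Let $G$ have $n$ vertices and be *$P_t$-free*, that is, have no induced path on $t$ vertices. Our main result, Theorem 3.1, states that if $G$ has no odd $K_h$, then for all weights conv(MVP) has an explicit linear formulation of size

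$$2^{O(t^{10}h^6\log^6 n)}. \tag{1}$$

Conversely, an odd $K_h$ forces size $2^{\Omega(h/\log h)}$ for some weights. These bounds lead to a dichotomy for all hereditary classes of $P_t$-free graphs, for each fixed $t$ (Theorem 4.2). Its polyhedral part needs no complexity assumption.

The closest earlier result is the quasi-polynomial algorithm of Gartland and Lokshtanov [9] for vertex packing on $P_t$-free graphs, simplified by Pilipczuk, Pilipczuk and Rzążewski [17]. This is the case $M=\emptyset$. Those algorithms branch until the graph falls apart, using the fact that choosing a vertex removes all its neighbors. Fixing a variable of MVPP does not remove its neighbors across mixed edges, so large separators may survive the branching. We show that these separators can be made consistent in parity, and that the polytope then decomposes along them. We use the path-counting potential of [17]. The alternative between an odd clique and consistent parities is analogous to one for odd minors in [10].

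In Section 2 we treat chordal and comparability graphs. In Section 3 we construct the formulation. Section 4 contains the lower bounds and the dichotomy. In Section 5 we show that the exclusion of a path is needed, and we obtain polynomial bounds for cographs.

We use the following notation. Let $V=N\cup M$ and $n=|V|\ge2$. For a vertex $v$, the sets of its binary and continuous neighbors are $N(v)$ and $M(v)$. The types of the vertices are part of $G$, and the weights are not. A class is *hereditary* if it is closed under deleting vertices. For an ordinary graph $H$, $\mathrm{STAB}(H)$ is its vertex packing polytope and $\alpha(H)$ is the largest size of a packing. A *formulation* of a polytope $P$ is a linear system whose solution set has $P$ as a linear image. The least number of inequalities in one is $\mathrm{xc}(P)$. Semidefinite formulations are defined likewise and are measured by the order of their matrix inequality. Running times refer to rational data and omit a factor polynomial in the input length.

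## 2 The case of chordal and comparability graphs

We first express conv(MVP) through an ordinary graph. The reduction in [2] replaces a continuous vertex by a clique. We use a variant with threshold variables, as in [6].

For $k\in M$, let $0=b_{k0}<b_{k1}<\dots<b_{kr_k}=u_k$ be the distinct numbers among $0$, $u_k$ and the $a_{ik}$. Note that $r_k\le n$. The *level graph* $L$ has the binary vertices and binary edges of $G$. For each $k$ it also has *levels* $(k,1),\dots,(k,r_k)$, where $(k,j)$ is adjacent to those $i\in N(k)$ with $a_{ik}\ge b_{kj}$. The neighborhoods of the levels of $k$ are nested and shrink as $j$ grows.

**Proposition 2.1** *The polytope conv(MVP) is the image of $\mathrm{STAB}(L)$ under the map that keeps $x_i$ for $i\in N$ and sets $y_k=\sum_j(b_{kj}-b_{k,j-1})\,x_{(k,j)}$.*

**Proof.** Fix a packing $S$ of $G[N]$, and let $m_k=\max\{a_{ik}:i\in S\cap N(k)\}$, with $\max\emptyset=0$. The feasible $y$ form the box $\prod_k[0,u_k-m_k]$. The packings of $L$ with binary part $S$ are obtained by adding any set of levels $(k,j)$ with $b_{kj}>m_k$. For each $k$, the coefficients of these levels sum to $u_k-m_k$. So the images of these packings lie in the box and include all its corners. □

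**Theorem 2.2** *If $G$ is chordal, then conv(MVP) has a formulation with $O(n^3)$ inequalities, and MVPP can be solved in polynomial time.*

**Proof.** Take a tree decomposition of $G$ with at most $n$ bags, all cliques. At an extreme point of conv(MVP), each $y_k$ is one of the numbers $u_k-b_{kj}$. A bag has at most one continuous vertex, and at most one of its binary variables equals one. So it has at most $(n+1)^2$ feasible assignments with these values.

Introduce a probability distribution on the assignments of each bag, and require adjacent bags to have the same marginal distribution on their intersection. These conditions are linear. Given a solution, sample the root bag and then each other bag conditionally on its parent. Every edge lies in a bag, so the outcome lies in MVP. Hence the expected value of $(x,y)$ lies in conv(MVP), and every extreme point arises in this way. □

The next proposition explains the role of semi-induced subgraphs.

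**Proposition 2.3** *Let $D$ be a semi-induced subgraph of $G$ and let $0<\varepsilon<1$. Set all $u_k=1$, set $a_{ik}=1$ on the mixed edges of $D$, and set $a_{ik}=\varepsilon$ on the other mixed edges. The projection $P_\varepsilon$ of conv(MVP) onto the coordinates of $D$ satisfies*

$$(1-\varepsilon)\,\mathrm{STAB}(D)\subseteq P_\varepsilon\subseteq \mathrm{STAB}(D).$$

**Proof.** A point of MVP has entries in $[0,1]$, and its support within $D$ is a packing of $D$. This gives the second inclusion. If $S$ is a packing of $D$, then $S\cap N$ is a packing of $G$. The point equal to $1$ on $S\cap N$, to $1-\varepsilon$ on $S\cap M$, and to $0$ elsewhere is then feasible. Since conv(MVP) is closed under decreasing coordinates toward zero, the first inclusion follows. □

Suppose that $G$ contains an odd $K_h$, and let $H$ be any graph on its branch vertices. Keep the branch vertices and the paths corresponding to edges of $H$. This gives a semi-induced subgraph $D_H$, obtained from $H$ by inserting an even number of vertices into each edge. Inserting two vertices into an edge raises $\alpha$ by one [18]. Hence

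$$\alpha(D_H)=\alpha(H)+\tfrac12\bigl(|V(D_H)|-h\bigr). \tag{2}$$

**Proposition 2.4** *Suppose that, in time polynomial in $h$, one can construct a graph in a hereditary class $\mathcal C$ together with an odd $K_h$ in it. Then MVPP is strongly NP-hard on $\mathcal C$.*

**Proof.** Given a graph $H$ on $h$ vertices, construct this graph and delete the vertices outside $D_H$. Use the weights of Proposition 2.3 with $\varepsilon=1/(2|V(D_H)|)$, and let all objective coefficients be one. The optimal value lies between $\alpha(D_H)-\frac12$ and $\alpha(D_H)$. By (2), it determines $\alpha(H)$. □

**Theorem 2.5** *MVPP is strongly NP-hard on $P_4$-free comparability graphs, and hence on perfect graphs.*

**Proof.** Orient the binary edges of $J_r$ arbitrarily and its mixed edges toward $M$. This orientation is transitive. Apply Proposition 2.4 to the induced subgraphs of the graphs $J_{h^2}$. □

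## 3 MVP polytope

This section proves the main result.

**Theorem 3.1** *Let $t,h\ge2$, and let $G$ be $P_t$-free with no odd $K_h$. For all weights, conv(MVP) has a formulation of size (1). The formulation can be constructed, and MVPP can be solved, within the same bound on time.*

We may assume that $t,h\le n+1$. For $X\subseteq V$, let $L[X]$ be the subgraph of $L$ induced by the binary vertices in $X$ and the levels of the continuous vertices in $X$. Put $P(X)=\mathrm{STAB}(L[X])$, with zero entries added when it is viewed in a larger space. By Proposition 2.1, it suffices to formulate $P(V)$. We do so with two operations, branching and composition.

### 3.1 Branching

For a vertex $v$, put

$$A(v)=\{v\}\cup N(v),\qquad B(v)=\begin{cases}A(v)&\text{if }v\in N,\\ \{v\}&\text{if }v\in M.\end{cases}$$

A *coordinate face* is a face obtained by setting some coordinates to zero.

**Proposition 3.2** *Let $v\in X$.*

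1. *If $v$ is binary, then $P(X)$ is the convex hull of $P(X-v)$ and a translate of a coordinate face of $P(X\setminus B(v))$.*
2. *If $v$ is continuous, then $P(X)$ is the convex hull of at most $n+1$ polytopes, each the product of a cube and a coordinate face of $P(X\setminus B(v))$.*

**Proof.** In the first case, a packing either omits $v$, or contains $v$ and omits its neighbors in $L$. In the second case, for $j=1,\dots,r_v$, consider the packings that omit the neighbors of $(v,j)$ and the levels of $v$ below $j$. They may use the other levels of $v$ freely. Together with the packings that use no level of $v$, these are all the packings. □

Balas' formula [3] turns formulations of these pieces into one for $P(X)$. It multiplies the right-hand sides of each system by a new variable and adds $n^{O(1)}$ variables and constraints. All systems to which we apply it are feasible and bounded.

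### 3.2 Composition

A set $W\subseteq X\cap N$ is *consistent in $X$* if there is a map $\sigma:W\to\{0,1\}$ such that every semi-induced path of $G[X]$ with ends $v,w\in W$ has length congruent to $\sigma(v)+\sigma(w)$ modulo 2.

Vertex packing polytopes can be composed along a clique [5], and along any cutset if one adds a variable for each packing in it [7]. A consistent cutset needs no extra variables. The uncrossing below is related to the submodularity that Abrishami, Chudnovsky, Dibek and Vušković [1] derive from even sets.

**Proposition 3.3** *Let $W\ne X$ be consistent in $X$, and let $C_1,\dots,C_q$ be the components of $G[X\setminus W]$. A vector $x$ indexed by the vertices of $L[X]$ lies in $P(X)$ if and only if, for each $i$, its restriction to $L[W\cup C_i]$ lies in $P(W\cup C_i)$.*

**Proof.** Necessity is clear. For sufficiency, first consider an induced path of $L[X]$ with ends $v,w\in W$. It does not contain two levels of one continuous vertex. Both would be interior vertices, and since their neighborhoods are nested, they would have the same two neighbors on the path. The path therefore projects to a semi-induced path of $G[X]$, and its length has the parity of $\sigma(v)+\sigma(w)$.

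For a packing $S$, put

$$\tau(S)=\{w\in W\cap S:\sigma(w)=0\}\cup\{w\in W\setminus S:\sigma(w)=1\}.$$

Let $S,T$ be packings of $L[W\cup C_i]$, and let $K$ be a component of the graph induced by $S\triangle T$. A shortest path in $K$ is induced and alternates between $S$ and $T$. By the parity condition, $K\cap W$ lies entirely in $\tau(S)\setminus\tau(T)$ or entirely in $\tau(T)\setminus\tau(S)$. Exchange $S$ and $T$ on the components that meet $\tau(T)\setminus\tau(S)$. We obtain packings $S',T'$ with the same sum of incidence vectors and

$$\tau(S')=\tau(S)\cup\tau(T),\qquad \tau(T')=\tau(S)\cap\tau(T).$$

Write the restriction of $x$ as the expected incidence vector of a random packing $S_i$ of $L[W\cup C_i]$, chosen to maximize $\mathbb E|\tau(S_i)|^2$. If two values of $\tau(S_i)$ were incomparable, the exchange would increase this quantity. So the values form a chain.

A distribution on a chain is determined by its marginals $p_w$: it is the distribution of $\{w:p_w\ge\theta\}$ for $\theta$ uniform in $(0,1]$. Here $p_w$ equals $x_w$ or $1-x_w$, according to $\sigma(w)$, and does not depend on $i$. Thus the sets $S_i\cap W$ have the same distribution, and we can couple the $S_i$ so that they agree on $W$. Their union is a packing of $L[X]$ with expected incidence vector $x$. □

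### 3.3 Consistent sets

A semi-induced path can be long even in a $P_t$-free graph. However, it can be shortened without changing its parity.

**Proposition 3.4** *For every semi-induced path of a $P_t$-free graph, there is a semi-induced path on at most $2t$ of its vertices with the same ends and the same parity.*

**Proof.** Choose a shortest semi-induced path $v_0\dots v_\ell$ on a subset of the given vertices, with the given ends and parity. Taking shortcuts along chords keeps a path semi-induced. Hence $j-i$ is even for every chord $v_iv_j$ with $i<j$. There are also no two chords $v_iv_j$ and $v_{i'}v_{j'}$ with $i<j\le i'<j'$, since using both would preserve parity.

If there is no chord, the path has fewer than $t$ vertices. Otherwise let $j$ be the smallest right endpoint of a chord. Every chord then has one end before $v_j$ and the other at or after $v_j$. So $v_0\dots v_{j-1}$ and $v_j\dots v_\ell$ are both induced, and each has fewer than $t$ vertices. □

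The construction works with pairs $(X,Z)$, where $X\subseteq V$ and $Z\subseteq M\setminus X$. The elements of $Z$, called *hubs*, are continuous vertices on which we have already branched. Put

$$s=h^2,\qquad \delta=\frac1{3th^2},\qquad W=\{v\in X\cap N:|M(v)\cap Z|\ge s\},\qquad Q=X\setminus W.$$

For distinct $z,z'\in Z$ and $p\in\{0,1\}$, the *link family* $\mathcal L(z,z',p)$ consists of the semi-induced paths of $G[X]$ that have at most $2t$ vertices, have length of parity $p$, start in $N(z)$ and end in $N(z')$. A path may be a single vertex.

A vertex $v\in X$ is *heavy* if $B(v)$ meets at least a fraction $\delta$ of the paths in some nonempty link family. The following is the only place where the absence of an odd $K_h$ is used.

**Proposition 3.5** *If no vertex is heavy, then $W$ is consistent in $X$.*

**Proof.** In each component of $G[X]$ that meets $W$, choose a root $w_0\in W$. For $w\in W$ in that component, let $\sigma(w)$ be the parity of its distance from $w_0$.

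Suppose that a semi-induced path with ends $v,w\in W$ violates the parity condition. Shorten it by Proposition 3.4, and take shortest paths from $w_0$ to $v$ and from $w$ to $w_0$. We have semi-induced paths from $w_0$ to $v$, from $v$ to $w$, and from $w$ to $w_0$, each with at most $2t$ vertices. Their parities $p_1,p_2,p_3$ have odd sum.

Choose hubs $z_1,\dots,z_h$ adjacent to $w_0$. For each $i<j$, choose a hub $z_{ij}$ adjacent to $v$ and a hub $z'_{ij}$ adjacent to $w$. These $h+2\binom h2=s$ hubs can be chosen distinct, because each of $w_0,v,w$ is adjacent to at least $s$ hubs. For all $i<j$, the families

$$\mathcal L(z_i,z_{ij},p_1),\qquad \mathcal L(z_{ij},z'_{ij},p_2),\qquad \mathcal L(z'_{ij},z_j,p_3)$$

are nonempty.

Select one path from each of these $3\binom h2$ families in turn, avoiding $B(v')$ for every vertex $v'$ on an earlier path. There are fewer than $3th^2=1/\delta$ such vertices, and each excludes less than a fraction $\delta$ of the current family. So a choice is always available.

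The selected paths are disjoint, contain no hub, and have no binary edge between them. For each $i<j$, the three paths and their hubs form a path from $z_i$ to $z_j$ whose length has the parity of $p_1+p_2+p_3+6$, which is odd. Together these paths form an odd $K_h$ in $G$, a contradiction. □

### 3.4 Choice of the branching vertex

We also need $W$ to separate the graph. We use the following result of Gyárfás [14], in the form of [17, Theorem 3]. Every $P_t$-free graph $H$ has a set of at most $t$ vertices such that deleting these vertices and their neighbors leaves components with at most $|V(H)|/2$ vertices each.

This result yields a vertex whose neighborhood meets many induced paths. We need more, since branching on a binary vertex makes no progress on its continuous neighbors.

**Proposition 3.6** *Let $G[C]$ be connected. Choose $(w,w')\in C\times C$ uniformly, and then choose an induced $w$–$w'$ path $R$ of $G[C]$ uniformly. There is a vertex $v\in C$ such that $R$ meets $A(v)$ with probability at least $1/(32t^2)$.*

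**Proof.** Write $\Gamma(v)=\{v\}\cup N(v)\cup M(v)$. Let $Y$ be the set of $v\in C$ such that $R$ meets $\Gamma(v)$ with probability at least $1/(4t)$. Apply the result of Gyárfás to $G[C\setminus Y]$, obtaining a set $T$. After $Y$ and the sets $\Gamma(v)$, $v\in T$, are deleted from $G[C]$, every component has at most $|C|/2$ vertices. Thus $R$ meets a deleted vertex with probability at least $1/2$. Since $T$ is disjoint from $Y$, the sets $\Gamma(v)$, $v\in T$, account for probability at most $1/4$. So $R$ meets $Y$ with probability at least $1/4$.

Let $R'$ be an independent copy of $R$. With probability at least $1/(16t)$, some $v\in R$ and $v'\in R'$ are equal or adjacent. Every edge has a binary end, so in this event $v'\in A(v)$ or $v\in A(v')$. By symmetry, $R'$ meets $\bigcup_{v\in R}A(v)$ with probability at least $1/(32t)$. This bound holds for some fixed value of $R$, and one of its fewer than $t$ vertices is as required. □

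### 3.5 The formulation

We build a tree whose nodes are pairs $(X,Z)$, starting with $(V,\emptyset)$. The sets $W$ and $Q$ always refer to the current node.

To *branch on $v$* is to create the children given by Proposition 3.2. A binary vertex gives a *free* child with vertex set $X-v$ and a *paid* child with vertex set $X\setminus B(v)$. A continuous vertex gives at most $n+1$ paid children, each with vertex set $X\setminus B(v)$. The procedure continues separately in every child.

**Algorithm 1** One round. Let $Q_0$ be the set $Q$ at the start of the round.

1. While $G[Q]$ has a component $C$ with $|C|>|Q_0|/2$, branch on a vertex $v\in C$ that maximizes the probability in Proposition 3.6. If $v$ is continuous, add it to $Z$ in the children.
2. While there is a heavy vertex, branch on it. Do not change $Z$.
3. If $Q=\emptyset$, stop. Otherwise, for each component $C$ of $G[Q]$, create a child $(W\cup C,Z)$ and start a new round there.

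**Proof of Theorem 3.1.** In Step 3, $W$ is consistent in $X$ by Proposition 3.5. At a leaf we have $X=W$, so $\sigma$ is a proper 2-coloring of $G[X]$, and edge inequalities and bounds describe $P(X)$. At every other node, Proposition 3.2 or 3.3 gives a formulation of $P(X)$ from those of the children. It remains to bound the size of the tree.

Along a path from the root, $X$ and $Q$ shrink and $Z$ grows. The size of $Q_0$ at least halves from one round to the next, so there are at most $1+\log_2 n$ rounds. We count the paid children on such a path.

*Step 1.* Give each induced path $R$ of $G[Q]$ the value

$$\lambda(R)=\sum_{w\in R}\bigl(s-|M(w)\cap Z|\bigr).$$

By the definition of $Q$, we have $1\le\lambda(R)\le ts$. Let $\Lambda(w,w')$ be the total value of the induced $w$–$w'$ paths of $G[Q]$, which is zero if there are none. Define

$$\Phi=\frac1{|Q_0|^2}\sum_{(w,w')\in Q_0\times Q_0}\ln\bigl(1+\Lambda(w,w')\bigr).$$

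There are at most $n^t$ induced paths, so $0\le\Phi=O(t\log n)$. Within a round, $\Phi$ never increases.

In a paid child of Step 1, every vertex of $A(v)\cap X$ is deleted or gains a neighbor in $Z$. So every path that meets $A(v)$ disappears or loses at least one unit of value. Suppose that a pair in $C\times C$ has $m\ge1$ paths, of which a fraction $f$ meet $A(v)$. Since $1+\Lambda\le2tsm$, its term $\ln(1+\Lambda)$ falls by at least

$$\frac{fm}{1+\Lambda}\ge\frac f{2ts}.$$

By Proposition 3.6, the average of $f$ over $C\times C$ is at least $1/(32t^2)$. Also $|C|>|Q_0|/2$. Hence $\Phi$ falls by at least $1/(256t^3s)$. Over all rounds, the number of paid children from Step 1 on the path is therefore at most

$$\zeta=O(t^4h^2\log^2n).$$

In particular, $|Z|\le\zeta$ at every node.

*Step 2.* At most $2\zeta^2$ link families occur along the path. Each has at most $n^{2t+1}$ members, and once defined it can only lose members. A paid child of Step 2 removes at least a fraction $\delta$ of some nonempty family. This happens $O(\delta^{-1}t\log n)$ times for each family. So the total number of paid children on the path, from both steps, is at most

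$$\kappa=O(\zeta^2\delta^{-1}t\log n)=O(t^{10}h^6\log^5n).$$

Each branching deletes a vertex, so a path from the root has at most $n$ branchings. The path is determined by the branchings at which it takes a paid child, the child taken at each, and the component chosen in each round. The number of leaves is thus at most

$$(n^2+n+1)^{\kappa}\,n^{1+\log_2n},$$

which is of the form (1). The depth of the tree is $O(n)$. Each node contributes $n^{O(1)}$ variables and constraints, and it is processed in time $n^{O(t)}$ by listing all paths with at most $2t$ vertices. Finally, apply the map of Proposition 2.1 and solve the resulting linear program. □

**Example (continued).** Let $G$ be complete bipartite with large sides $N$ and $M$, and take $t=4$ and $h=2$. Step 1 branches on four continuous vertices. After that, $W=N$ and the components of $G[Q]$ are single continuous vertices. No vertex is heavy, and Step 3 expresses the remaining polytope as the intersection of its single-star polytopes. This is the decomposition that appears in the star description of [2]. □

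## 4 Lower bounds and the dichotomy

There are graphs $H$ on $h$ vertices with $\mathrm{xc}(\mathrm{STAB}(H))\ge2^{\Omega(h/\log h)}$ [11]. There are also graphs on $h$ vertices for which semidefinite formulations of $\mathrm{STAB}(H)$ have size $2^{h^{\Omega(1)}}$ [16].

To transfer these bounds, we use the factorization theorem [19, 8]. The least size of a linear formulation of a polytope equals the nonnegative rank of its slack matrix. Moreover, if $P'\subseteq P\subseteq P''$, then the matrix of slacks of the vertices of $P'$ in the facet inequalities of $P''$ has nonnegative rank at most $\mathrm{xc}(P)+1$. Both statements also hold for semidefinite formulations and positive semidefinite rank.

Both ranks are lower semicontinuous. For nonnegative rank this follows by scaling the factors to be bounded and passing to a convergent subsequence. For semidefinite rank, see [8].

In Proposition 2.3, the matrix of slacks of $(1-\varepsilon)\mathrm{STAB}(D)$ in $\mathrm{STAB}(D)$ converges, as $\varepsilon\to0$, to the slack matrix of $\mathrm{STAB}(D)$. Therefore, for every semi-induced $D$ and all sufficiently small $\varepsilon>0$,

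$$\mathrm{xc}(\mathrm{conv}(\mathrm{MVP}))\ge\mathrm{xc}(P_\varepsilon)\ge\mathrm{xc}(\mathrm{STAB}(D))-1, \tag{3}$$

and likewise for semidefinite formulations.

**Theorem 4.1** *If $G$ contains an odd $K_h$, then there are weights for which every linear formulation of conv(MVP) has size $2^{\Omega(h/\log h)}$. There are also weights for which every semidefinite formulation has size $2^{h^{\Omega(1)}}$.*

**Proof.** Let $H$ be a graph on the branch vertices. On each path $v_0\dots v_{2\ell+1}$ of $D_H$, require $x_{v_{2j-1}}+x_{v_{2j}}=1$ for $j=1,\dots,\ell$. This defines a face of $\mathrm{STAB}(D_H)$. A choice of the ends of the path extends to a packing satisfying these equations exactly when not both ends are chosen. So the face projects onto $\mathrm{STAB}(H)$. Taking faces and projections does not increase the size of formulations. Now apply (3) with the graphs $H$ of [11] and [16]. □

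Vertex packing polytopes of perfect graphs have semidefinite formulations of polynomial size [12]. Theorem 4.1, applied to $J_{h^2}$, shows that their mixed counterparts do not.

**Theorem 4.2** *Fix $t$, and let $\mathcal C$ be a hereditary class of $P_t$-free mixed conflict graphs.*

1. *Suppose that, for some $h$, no graph in $\mathcal C$ contains an odd $K_h$. Then for every graph in $\mathcal C$ and all weights, conv(MVP) has a linear formulation of size $2^{O(\log^6n)}$, and MVPP can be solved in time $2^{O(\log^6n)}$.*
2. *Otherwise, MVPP is strongly NP-hard on $\mathcal C$. For infinitely many $n$, there are instances on $n$-vertex graphs in $\mathcal C$ whose linear formulations have size $2^{\Omega(\sqrt n/\log n)}$, and instances whose semidefinite formulations have size $2^{n^{\Omega(1)}}$.*

**Proof.** Part 1 follows from Theorem 3.1. In part 2, the class need not be given effectively, so we must show that suitable members can be constructed.

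Take an odd $K_r$ in a member $G$ of $\mathcal C$, and order its branch vertices. Shorten each of its paths by Proposition 3.4. The result is still an odd $K_r$, since no binary edge joins two different paths.

For a set $I$ of branch vertices, let $G\langle I\rangle$ be the subgraph of $G$ induced by $I$ and the paths between members of $I$. Label the $i$th member of $I$ by $i$. For $i<j$, label the $\ell$th interior vertex of the path from the $i$th to the $j$th member by $(i,j,\ell)$. When $|I|=4$, call this labeled graph, including its vertex types, the *pattern* of $I$. The number of possible patterns depends only on $t$.

Since $r$ can be arbitrarily large, Ramsey's theorem gives, for every $h\ge4$, a set $I$ of size $h$ whose four-element subsets all have the same pattern. One pattern occurs in this way for infinitely many $h$. By passing to subsets, it occurs for every $h\ge4$. Fix this pattern, and let $G_h=G\langle I\rangle\in\mathcal C$ be the corresponding graph.

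Any two vertices of $G_h$ lie in $G\langle I'\rangle$ for some four-element set $I'\subseteq I$. So the pattern determines $G_h$ and its odd $K_h$, and both can be written down in time polynomial in $h$. Proposition 2.4 gives NP-hardness. Since $G_h$ has $O(th^2)$ vertices, Theorem 4.1 gives the bounds on size. □

The proof also shows that, for each $t$, there is a finite list of hereditary classes such that $\mathcal C$ falls under part 2 exactly when it contains one of them.

## 5 Extensions

A disjoint union of paths is an induced subgraph of a longer path. So Theorem 4.2 applies whenever such a graph is excluded. No other excluded graph yields the same gap.

**Theorem 5.1** *Let $H_0$ be a graph that is not a disjoint union of paths. There is a hereditary class of mixed conflict graphs with no induced $H_0$ on which $\log\mathrm{xc}(\mathrm{conv}(\mathrm{MVP}))$ is at most $2^{O(\sqrt{\log n})}$ for all instances, and at least $2^{\Omega(\sqrt{\log n})}$ for some instances of arbitrarily large size.*

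**Proof.** Let $H_r$ be a graph from [11] with vertices $1,\dots,r$, and let $\ell=\lceil2^{(\log_2r)^2}\rceil$. For each vertex $i$, take a path with positions $0,\dots,2\ell(r+1)$. For each edge $ij$, join position $2\ell j$ of path $i$ to position $2\ell i$ of path $j$ by a new path of length $2\ell+1$. The resulting graph $D_r$ has $O(r^2\ell)$ vertices, maximum degree three, and girth at least $2\ell$.

Make all edge inequalities of the first $r$ paths tight, and treat the joining paths as in Theorem 4.1. This gives a face of $\mathrm{STAB}(D_r)$ that projects onto $\mathrm{STAB}(H_r)$.

If $H_0$ has a cycle, let $G_r=D_r$ with all vertices binary. Otherwise $H_0$ has an induced $K_{1,3}$. In that case form $G_r$ as follows: at each vertex of degree three in $D_r$, make one neighbor continuous and join it to a second neighbor. All other vertices are binary. This graph has no induced $K_{1,3}$. In both cases $D_r$ is semi-induced in $G_r$, and $G_r$ has no induced $H_0$ for large $r$. Take the class of induced subgraphs of these $G_r$. For $G_r$ itself we have $r=2^{\Theta(\sqrt{\log n})}$, so (3) gives the lower bound.

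For the upper bound, consider an $n$-vertex induced subgraph of $G_r$ and treat its components separately. In each, branch on the vertices that have degree three in $G_r$. What remains is a union of paths, whose level graph is bipartite. A component contains at most $3r^2$ of these vertices. If it contains more than three, then $n\ge\ell$, and so $r\le2^{\sqrt{\log_2n}}$. Proposition 3.2 now gives the bound. □

The bounds in part 1 of Theorem 4.2 are quasi-polynomial, and we do not prove polynomial bounds for general $t$. To our knowledge, the best published running time for general $t$ is quasi-polynomial even when $M=\emptyset$ [17]. For *cographs*, the case $t=4$, we can give polynomial bounds and an explicit obstruction.

**Theorem 5.2** *Let $\mathcal C$ be a hereditary class of mixed conflict graphs that are cographs. If $\mathcal C$ contains every $J_r$, then MVPP is strongly NP-hard on $\mathcal C$. Otherwise conv(MVP) has formulations of polynomial size on $\mathcal C$, and MVPP is polynomially solvable on $\mathcal C$.*

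**Proof.** The first claim follows from Proposition 2.4. Suppose that $J_r\notin\mathcal C$. The vertex set $X$ of a cograph with at least two vertices splits into nonempty sets $X_1,X_2$ with either no edges or all edges between them. In the first case, $P(X)=P(X_1)\times P(X_2)$. In the second, we may assume that $X_2\subseteq N$. With $M_1=X_1\cap M$, we have

$$P(X)=\mathrm{conv}\bigl(P(X_1)\cup P(M_1\cup X_2)\bigr).$$

When there are no continuous vertices, this recursion has polynomial size. It therefore suffices to formulate $P(M_1\cup X_2)$ in size $n^{O(r)}$.

If $|M_1|<r$, branch on all of $M_1$ and use the formulation of $P(X_2)$. Otherwise $G[X_2]$ has no induced matching with $r$ edges. It then has $n^{O(r)}$ maximal packings $S$, which can be listed in time $n^{O(r)}$ [4]. The polytope $P(M_1\cup X_2)$ is the convex hull of the polytopes $P(M_1\cup S)$, and each graph $L[M_1\cup S]$ is bipartite. □
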